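# A Relaxation Threshold for the Convergence Rate of Disturbed Projection Processes with a Linear Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimization of a linear function on a linearly regular, possibly unbounded, intersection of $N\ge2$ closed convex sets is considered. The processes under study combine relaxed projections onto the individual sets, disturbances along the gradient, and convex combinations of earlier points. The relaxation parameter of the $i$th set is bounded by $\rho_i\ge1$, and all parameters may be chosen with full knowledge of the problem. It is shown that the best worst-case error after $s$ rounds has order $s^{-1/2}$ if $\sum_i1/\rho_i>1$ and order $s^{-1}$ otherwise. The first lower bound is attained on linear programs in $N+1$ variables and, with an arbitrarily small loss in the exponent, on a single convex problem for all $s$. In particular, for $N\ge3$, no choice of step multipliers, weights, or relaxations in the Fejer range $[0,2]$ improves the worst-case order of the averaged parallel gradient projection method.

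**Keywords:** Fejer processes, projection methods, relaxation, decomposition of optimization problems, lower complexity bounds.

## INTRODUCTION

Fejer processes, which go back to Eremin [1], were used by Nurminski [2] to decompose convex optimization problems on an intersection $V=V_1\cap\dots\cap V_N$. A Fejer operator is assembled from the projectors onto the sets $V_i$, and its argument is shifted along the antigradient. It is noted in [2] that the standard step multipliers make this scheme slow. Adaptive multipliers were proposed in [3, 4], and the tests in [4] generally showed linear convergence. This raises the question of how much can be gained by tuning the scheme.

Estimates of order $s^{-1/2}$ are known for related methods with random projections [5, 6]. For smooth objectives, a primal–dual method attains $O(1/s)$ with the same projections [7], so information arguments cannot explain the slower rate. Lower bounds are available for prescribed step sequences in incremental and ordinary gradient methods [8, 9] and for methods that discover constraints one at a time [10]. The closest obstruction known to us is due to Ryu [11]: no resolvent splitting with fixed coefficients encodes the zeros of a sum of three monotone operators without enlarging the space. That result gives no rate and does not cover variable parameters or memory.

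In this paper, the objective is linear and the sets are linearly regular. We allow arbitrary real step multipliers, any order of projections, and convex combinations of all earlier points, while the relaxation of the $i$th projector is bounded by $\rho_i\ge1$. We prove that the worst-case order $s^{-1/2}$ can be improved if and only if

$$\frac1{\rho_1}+\dots+\frac1{\rho_N}\le1,$$

in which case the exact order is $s^{-1}$. The lower bounds hold on the entire set of attainable points, so one example serves all parameter rules at once.

## 1. NOTATION AND DEFINITIONS

Let $E$ be a finite-dimensional Euclidean space, with the inner product written as $xy$. For closed convex sets $V_1,\dots,V_N$, $N\ge2$, consider the problem

$$f_*=\min_{x\in V}f(x)=f(x^*),\qquad f(x)=bx,\quad \|b\|=1,\qquad V=\bigcap_{i=1}^NV_i, \tag{1}$$

which is assumed to be solvable. Let $\Pi_i$ be the projector onto $V_i$, and put $a_i(x)=x-\Pi_i(x)$. The distances from $x$ to $V_i$ and $V$ are denoted by $d_i(x)$ and $d(x)$. An initial point $x^0$ with $\|x^0-x^*\|\le R$ is given.

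As in [7], the error is measured by the convex function $\Delta(x)=\max\{f(x)-f_*,\,d(x)\}$. Since $f(x)-f_*\ge-d(x)$, we have

$$\Delta(x)\le f(x)-f_*+2d(x). \tag{2}$$

The sets are *linearly regular* with a constant $H$ (see [12]) if

$$d(x)\le H\max_id_i(x),\qquad x\in E. \tag{3}$$

The problem is *sharp* with a constant $\kappa$ if $\|x-x^*\|\le\kappa\Delta(x)$ for all $x\in E$. Denote by $\mathcal P_N$ the class of problems (1), in all dimensions, with $R=1$ and $H=2\sqrt N$. The feasibility problems in this class are uniformly well conditioned.

Fix $\rho=(\rho_1,\dots,\rho_N)$ with $1\le\rho_i<\infty$, and set

$$\Theta=\sum_{i=1}^N\frac1{\rho_i},\qquad \pi_i=\frac1{\Theta\rho_i}.$$

Thus, $0<\pi_i<1$ and $\sum_i\pi_i=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $N$ and $\rho$ and may change from line to line.

**Definition 1.** A point $x'$ is called a *$\rho$-step* from $x$ if

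$$x'=x-\sum_{i=1}^N\rho_iw_ia_i(x),\qquad w_i\ge0,\qquad \Big\|\sum_{i=1}^Nw_ia_i(x)\Big\|\le d(x). \tag{4}$$

The last inequality holds whenever $\sum_iw_i\le1$. Hence, the definition covers all operators

$$F(x)=\sum_{i=1}^Nw_i[(1-\mu_i)x+\mu_i\Pi_i(x)],\qquad w_i\ge0,\quad\sum_iw_i=1,\quad 0\le\mu_i\le\rho_i. \tag{5}$$

For $\rho_i=2$, these are the operators used in [2, Section 3].

**Definition 2.** The sets *attainable in $s$ rounds* are defined by

$$X_0=x^0+\mathbb Rb,\qquad X_{s+1}=\operatorname{conv}\{x':\ x'\text{ is a $\rho$-step from some }x\in X_s\}+\mathbb Rb .$$

These sets are convex and increase with $s$. Every process

$$x^{s+1}=F_s(x^s-\lambda_sb),\qquad\lambda_s\in\mathbb R, \tag{6}$$

with operators $F_s$ of the form (5) satisfies $x^s\in X_s$, however its parameters are selected. Averaging, restarts, and any number of parallel processes that exchange convex combinations are also covered.

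To estimate $X_s$, we use a Lyapunov-type function $W$ and numbers $r_s$ with the following properties.

**Condition 1.** $W$ is concave, and $W(x+\lambda b)=W(x)$ for all $x$ and $\lambda$.

**Condition 2.** $W(x^0)\ge r_0$.

**Condition 3.** If $W(x)\ge r_s$ and $x'$ is a $\rho$-step from $x$, then $W(x')\ge r_{s+1}$.

By induction, Conditions 1–3 imply that $W\ge r_s$ on $X_s$.

## 2. CONVERGENCE RATE OF RELAXED PROCESSES WITH DISTURBANCES

Suppose first that $\Theta>1$. Fix $\tau\in(0,1/4]$ so small that

$$\frac{1-3\tau}{1+8N\tau}-\frac1\Theta\ge2\tau\max_i\rho_i. \tag{7}$$

For example, $\tau=0.01$ is suitable for $N=3$ and $\rho=(2,2,2)$.

Let $E=\mathbb R^N\times\mathbb R$, with points $x=(u,y)$. Denote the unit vectors of $\mathbb R^N$ by $e_i$ and their sum by $\mathbf 1$. Put $\sigma_i(u)=\max_{j\ne i}|u_j|$. Both examples in this section have the form

$$b=(-\mathbf 1/\sqrt N,\,0),\qquad x^0=(0,1),\qquad V_i=\{(u,y):u_i+g(\sigma_i(u),y)\le0\}. \tag{8}$$

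Here, $g:\mathbb R^2\to\mathbb R$ is convex, nondecreasing in its first argument, and $\tau$-Lipschitz in each argument. Moreover, $g(0,0)=0$ and $g(0,y)>0$ for $y\ne0$.

**Lemma 1.** *Problem* (8) *belongs to $\mathcal P_N$ and has the unique solution $x^*=0$. The set $V$ contains the ball of radius $1/2$ centered at $(-\mathbf 1,0)$. For every $x=(u,y)$,*

$$d(x)\le\|u\|+2\sqrt N\,g(0,y), \tag{9}$$

$$g(0,y)\le2\Delta(x),\qquad\|u\|\le3\sqrt N\,\Delta(x). \tag{10}$$

**Proof.** The convex functions $\psi_i(x)=u_i+g(\sigma_i(u),y)$ are $3/2$-Lipschitz, and $\psi_i(-\mathbf 1,0)\le-3/4$. This gives the ball.

Replacing $u$ by $u-t\mathbf 1$, $t\ge0$, decreases every $\psi_i$ by at least $3t/4$. Therefore,

$$d(x)\le\tfrac43\sqrt N\max\{0,\psi_1(x),\dots,\psi_N(x)\}\le2\sqrt N\max_id_i(x),$$

which is (3). Applying the first of these inequalities at $(0,y)$ gives (9).

The origin is feasible, and every $(v,z)\in V$ satisfies $v_i\le-g(0,z)\le0$ for all $i$. Hence,

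$$Ng(0,z)\le\|v\|_1=\sqrt Nf(v,z),$$

and the origin is the unique solution. If $(v,z)$ is the projection of $x$ onto $V$, then $f(v,z)\le2\Delta(x)$. It follows that $g(0,y)\le(2/\sqrt N+\tau)\Delta(x)$ and $\|u\|\le(2\sqrt N+1)\Delta(x)$, which proves (10). ∎

Now fix a $\rho$-step $x'=(u',y')$ from $x=(u,y)$, and put

$$U=\|u\|_\infty,\qquad G=g(0,y).$$

Indices with $x\in V_i$ contribute nothing to (4) and are omitted. For the other indices, write $\Pi_i(x)=(v^i,y_i)$. We have $\psi_i(v^i,y_i)=0$ and, by the Slater condition, $a_i(x)$ is a positive multiple of a subgradient of $\psi_i$ at this point. The function $g(\sigma_i(u),y)$ does not depend on $u_i$ and is $\tau$-Lipschitz in $u$ in the maximum norm. Consequently,

$$a_i(x)=m_i(e_i+\xi^i,\,q_i),\qquad 0<m_i\le d(x),\quad\xi^i_i=0,\quad\|\xi^i\|_1\le\tau,$$

where $q_i\in[-\tau,\tau]$ is a subgradient of $g(\sigma_i(v^i),\cdot)$ at $y_i=y-m_iq_i$. With $t_i=\rho_iw_im_i$, the step takes the form

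$$u'=u-\sum_it_i(e_i+\xi^i),\qquad y'=y-\sum_it_iq_i. \tag{11}$$

The sum of the first $N$ coordinates of $\sum_iw_ia_i(x)$ is at least $(1-\tau)\sum_iw_im_i$. By (4), it is at most $\sqrt Nd(x)$. Thus, (9) yields

$$\sum_iw_im_i\le2N(U+2G). \tag{12}$$

Setting $T=\sum_it_i$, we obtain from (9), (11), and (12)

$$T+\|u'\|_\infty\le C(U+G),\qquad |y_i-y|\le C(U+G). \tag{13}$$

Call an index $i$ *axial* if $\sigma_i(v^i)\le\tau U$. Let $T_0$ be the sum of $t_i$ over the axial indices, and let $T_1=T-T_0$. Introduce the function

$$\varphi(u)=\max_ju_j-\sum_{j=1}^N\pi_ju_j.$$

It is convex, constant along $\mathbf 1$, and $1$-Lipschitz in the norm $\|\cdot\|_1$. In addition, $0\le\varphi(u)\le2\|u\|_\infty$.

The next lemma shows that an axial projection decreases $\varphi$; this is where $\Theta>1$ is used. The function $g$ will then be chosen so that every other projection pays for a possible increase in $\varphi$ by moving $y$ away from the solution.

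**Lemma 2.** *If $U>0$ and $G\le\tau U$, then*

$$\varphi(u')\le\varphi(u)-\tau T_0+2T_1,\qquad\tau T_0\le\varphi(u). \tag{14}$$

*If also $T_0>0$, then $\varphi(u)\ge cU$.*

**Proof.** If there are no axial indices, (14) follows from (11) and the Lipschitz property of $\varphi$.

Let $i$ be axial. Then

$$-v^i_i=g(\sigma_i(v^i),y_i)\le G+\tau^2U+\tau^2m_i.$$

Since $m_i=u_i-v^i_i$, we have $(1-\tau^2)m_i\le(1+\tau+\tau^2)U$, so $m_i\le2U$. It follows that

$$|u_j|\le\tau U+\tau m_i\le3\tau U<U\quad(j\ne i),\qquad u_i>-(\tau+3\tau^2)U>-U.$$

Therefore, $u_i=U$. In particular, $i$ is the only axial index, $T_0=t_i$, and $\varphi(u)\ge(1-\pi_i)(1-3\tau)U\ge cU$.

By (9), $d(x)\le(1+5\tau\sqrt N)U$. Taking the $i$th coordinate of $\sum_jw_ja_j(x)$ and using (4) and (12), we find

$$\frac{t_i}{\rho_i}=w_im_i\le d(x)+\tau\sum_jw_jm_j\le(1+8N\tau)U.$$

When $u$ is replaced by $u-t_ie_i$, the largest coordinate decreases by at least

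$$\min\{t_i,(1-3\tau)U\}\ge\frac{1-3\tau}{1+8N\tau}\,\frac{t_i}{\rho_i},$$

while $\sum_j\pi_ju_j$ decreases by $t_i/(\Theta\rho_i)$. Hence, by (7),

$$0\le\varphi(u-t_ie_i)\le\varphi(u)-2\tau t_i.$$

Finally, $\|u'-(u-t_ie_i)\|_1\le\tau t_i+2T_1$, which proves (14). ∎

**Theorem 1.** *Let $\Theta>1$. There exists $\kappa_0=\kappa_0(N,\rho)\ge1$ such that, for every $\kappa\ge\kappa_0$, the class $\mathcal P_N$ contains a problem in $\mathbb R^{N+1}$ with the following properties. Each $V_i$ is a cone defined by $2N-1$ linear inequalities, the problem is sharp with the constant $\kappa$, and*

$$\|x-x^*\|\ge e^{-Cs/\kappa^2},\qquad\Delta(x)\ge\kappa^{-1}e^{-Cs/\kappa^2}$$

*for all $s\ge0$ and all $x\in X_s$.*

**Proof.** Put $\beta=5/(\tau\kappa)$. By taking $\kappa_0$ large, we may assume that $\beta$ is sufficiently small; in particular, $8\sqrt N\beta^2\le\tau^2$. In (8), take

$$g(\sigma,y)=\max\{\tau\beta y/2,\ \tau\sigma-\beta y\}.$$

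Then $V_i$ is given by the inequalities

$$u_i+\tau\beta y/2\le0,\qquad u_i\pm\tau u_j\le\beta y\quad(j\ne i).$$

Since $g(0,y)\ge\tau\beta|y|/2$, estimate (10) gives

$$\|x\|\le\Big(3\sqrt N+\frac4{\tau\beta}\Big)\Delta(x)\le\kappa\Delta(x),$$

so the problem is sharp.

The function $W(x)=y-\beta\varphi(u)/2$ satisfies Conditions 1 and 2 with $r_0=1$. We show that every $\rho$-step from a point with $W(x)>0$ satisfies

$$W(x')\ge(1-C\beta^2)W(x). \tag{15}$$

At such a point, $y\ge W(x)>0$ and $G=\tau\beta y/2$. Moreover, $-\beta\le q_i\le\tau\beta/2$.

Suppose that $U\ge4\beta y/\tau^2$. Then Lemma 2 applies. By (9), $m_i\le2\sqrt NU$, so $y_i\le y+2\sqrt N\beta U$. For a nonaxial index,

$$\tau\sigma_i(v^i)>\tau^2U\ge2\beta(y+2\sqrt N\beta U)\ge(1+\tau/2)\beta y_i.$$

Thus, only the second term in the definition of $g$ is active at the projection, and $q_i=-\beta$. Relations (11) and (14) give

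$$W(x')-W(x)\ge-\frac{\tau\beta}2T_0+\beta T_1+\frac\beta2(\tau T_0-2T_1)=0.$$

If $U<4\beta y/\tau^2$, then $U+G\le C\beta y$. By (13),

$$W(x')\ge y-\beta T-\beta\|u'\|_\infty\ge(1-C\beta^2)y.$$

We may assume that $C\beta^2\le1/2$, and (15) follows in both cases.

Condition 3 therefore holds with $r_s=(1-C\beta^2)^s\ge e^{-2C\beta^2s}$. On $X_s$, we have $\|x\|\ge y\ge W(x)\ge r_s$. This is the first estimate of the theorem. The second follows from sharpness. ∎

Taking $\kappa$ of order $\sqrt s$ gives an error of order $s^{-1/2}$, but the problem then depends on $s$. With curved boundaries, almost the same estimate holds for a single problem.

**Theorem 2.** *Let $\Theta>1$ and $\delta>0$. There exist a problem of the class $\mathcal P_N$ in $\mathbb R^{N+1}$ and a constant $c_\delta=c_\delta(N,\rho)>0$ such that the sets $V_i$ are semialgebraic, $V$ has an interior point, the solution is unique, and*

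$$\Delta(x)\ge c_\delta(s+1)^{-1/2-\delta}$$

*for all $s\ge0$ and all $x\in X_s$.*

**Proof.** Choose an integer $k\ge2$ with $1/(k-1)\le\delta$. Put $\gamma=1+1/k$ and $\nu=k+k/\gamma$. In this proof, $c$ and $C$ may also depend on $k$. They do not depend on the small parameter $\beta\in(0,1)$, which is fixed last.

In (8), take

$$g(\sigma,y)=\beta^4\int_0^{|y|}\min\{t,1\}^k\,dt+\tau\max_{0\le z\le1}\Big\{z\sigma-\frac{z^{k+1}(1+y)}{k+1}\Big\}. \tag{16}$$

This function is semialgebraic and has all the required properties if $\beta^4\le\tau/2$. For $t\ge0$, define

$$\omega(t)=\min\{t,1\}^\gamma,\qquad\Omega(t)=\int_0^t\omega(z)\,dz.$$

The function $\Omega$ is convex and nondecreasing, and

$$\omega(Kt)\le K^2\omega(t)\quad(K\ge1),\qquad t\omega(t)/8\le\Omega(t)\le t\omega(t). \tag{17}$$

The function $W(x)=y-\beta\Omega(\varphi(u))$ satisfies Conditions 1 and 2 with $r_0=1$. We prove that, for $0<r\le1$ and every $\rho$-step,

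$$W(x)\ge r\quad\Longrightarrow\quad W(x')\ge r-C\beta r^\nu. \tag{18}$$

Let $W(x)\ge r$, so that $y\ge r>0$. If $y_i\le0$, then (16) gives $q_i\le0$ and hence $y_i=y-m_iq_i>0$, a contradiction. Thus, $y_i>0$. For $\sigma\ge0$ and $y>-1$, the maximum in (16) is attained only at $z=\min\{\sigma/(1+y),1\}^{1/k}$. Therefore,

$$q_i=\beta^4\min\{y_i,1\}^k-\frac\tau{k+1}\,\omega\Big(\frac{\sigma_i(v^i)}{1+y_i}\Big),\qquad G\le\beta^4y\min\{y,1\}^k. \tag{19}$$

*Case 1:* $y\ge\max\{2,U\}$. Here, $U+G\le2y$. By (13), for small $\beta$,

$$W(x')\ge y-\beta^4T-2\beta\|u'\|_\infty\ge(1-C\beta)y\ge1\ge r.$$

*Case 2:* $y<\max\{2,U\}$ and $\omega(U)\ge\beta^2\min\{y,1\}^k$. Then $U>0$ and

$$G\le\beta^2y\,\omega(U)\le2\beta^2U\le\tau U$$

for small $\beta$, so Lemma 2 applies. By (13), $y_i\le y+CU$. Since $k\ge\gamma$,

$$\beta^4\min\{y_i,1\}^k\le C\beta^4\big(\min\{y,1\}^k+\min\{U,1\}^k\big)\le C\beta^2\omega(U).$$

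Furthermore, $1+y_i\le C\max\{1,U\}$. Hence, for a nonaxial index, $\sigma_i(v^i)/(1+y_i)\ge c\min\{U,1\}$. From (11), (17), and (19), we obtain

$$y'-y\ge\omega(U)(cT_1-C\beta^2T). \tag{20}$$

Write $\varphi=\varphi(u)$. If $T_0>0$, then $\varphi\ge cU$ and $\varphi\ge\tau T_0$. The convexity of $\Omega$, the equality $\Omega(0)=0$, and (17) give

$$\Omega(\varphi-\tau T_0)\le\Big(1-\frac{\tau T_0}\varphi\Big)\Omega(\varphi)\le\Omega(\varphi)-cT_0\,\omega(U).$$

For $T_0=0$, the inequality between the outer terms is trivial. Since $\varphi+2T_1\le CU$, estimate (14) implies that

$$\Omega(\varphi(u'))\le\Omega(\varphi-\tau T_0)+2T_1\,\omega(\varphi+2T_1)\le\Omega(\varphi)+\omega(U)(CT_1-cT_0).$$

Combining this with (20), we find that, for small $\beta$,

$$W(x')-W(x)\ge\omega(U)\big[(c-C\beta)T_1+\beta(c-C\beta)T_0\big]\ge0.$$

*Case 3:* $y<\max\{2,U\}$ and $\omega(U)<\beta^2\min\{y,1\}^k$. Then $U<1$, $y<2$, and $U+G\le Cy^{k/\gamma}$. Since $k/\gamma\ge1$, relations (13) and (19) give

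$$T+\varphi(u')\le Cy^{k/\gamma},\qquad y_i\le Cy,\qquad q_i\le C\beta^4y^k.$$

Using $\Omega(t)\le t^{1+\gamma}$, we obtain $W(x')\ge y-C\beta y^\nu$. For small $\beta$, the right-hand side increases on $[0,2]$. Since $y\ge r$, this completes the proof of (18).

Put $n=\nu-1>1$. With the constant $C$ from (18), fix $\beta$ so that, in addition, $nC\beta\le1/2$. Condition 3 holds for the sequence $r_0=1$, $r_{s+1}=r_s(1-C\beta r_s^n)$. By the Bernoulli inequality,

$$r_{s+1}^{-n}\le r_s^{-n}(1+2nC\beta r_s^n)\le r_s^{-n}+1.$$

Hence, $y\ge r_s\ge(s+1)^{-1/n}$ on $X_s$. By (10) and (16),

$$\Delta(x)\ge\frac{\beta^4}{2(k+1)}(s+1)^{-(k+1)/n},\qquad x\in X_s.$$

Finally, $n=k-1+k^2/(k+1)>2(k-1)$, so $(k+1)/n<1/2+1/(k-1)\le1/2+\delta$. ∎

We now show that the assumption $\Theta>1$ cannot be weakened. Let $\Theta\le1$, and put

$$\mu_i=1/\pi_i=\Theta\rho_i\in(1,\rho_i],\qquad\eta=\min\{1,\mu_1-1,\dots,\mu_N-1\}.$$

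For a fixed $\lambda>0$, consider the following process with $N$ points, starting from $x_i^0=x^0$:

$$\begin{aligned}
&p_i^s=\Pi_i(x_i^s),\qquad z^s=\sum_{j=1}^N\pi_j\big[(1-\mu_j)x_j^s+\mu_jp_j^s\big]-\lambda b,\\
&x_i^{s+1}=x_i^s+\frac\eta{\mu_i-1}(z^s-p_i^s).
\end{aligned} \tag{21}$$

When all $\mu_i=N$, this is Spingarn's method [13] with its dual update damped by the factor $1/(N-1)$. For two operators, the relation $1/\mu_1+1/\mu_2=1$ occurs in versions of the Douglas–Rachford method with unequal steps [11, 14, 15]. We need a convergence estimate for arbitrary $N$ and unequal $\mu_i$, together with the fact that (21) stays in the attainable sets.

**Theorem 3.** *Let $\Theta\le1$, and let problem* (1) *satisfy* (3). *Then, for every $s\ge1$, the point $\bar z^s=(z^0+\dots+z^{s-1})/s$ generated by* (21) *belongs to $X_s$, and*

$$\Delta(\bar z^s)\le\frac Cs\Big(\frac{R^2}\lambda+\lambda H^2\Big).$$

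*In particular, $\lambda=R/H$ gives $\Delta(\bar z^s)\le CHR/s$.*

**Proof.** The point $\tilde x_j^s=(1-\mu_j)x_j^s+\mu_jp_j^s$ is a $\rho$-step from $x_j^s$. Since $p_i^s=\pi_i\tilde x_i^s+(1-\pi_i)x_i^s$, we have

$$x_i^{s+1}=(1-\eta\pi_i)x_i^s+\eta\pi_i\sum_{j\ne i}\frac{\pi_j}{1-\pi_i}\tilde x_j^s-\frac{\eta\lambda}{\mu_i-1}b.$$

This is a convex combination shifted along $b$. By induction, $x_i^s\in X_s$ and $z^s\in X_{s+1}$. Thus, $\bar z^s\in X_s$.

Move the origin to $x^*$, so that $f_*=0$, and define

$$Q_i(x)=\tfrac12\|x\|^2+\tfrac12(\mu_i-2)d_i(x)^2,\qquad L_s=\sum_i\pi_i(\mu_i-1)Q_i(x_i^s).$$

Since $d_i(x)\le\|x\|$ and $\mu_i>1$, we have $c\|x\|^2\le Q_i(x)\le C\|x\|^2$. The function $d_i^2/2$ is convex, and its gradient $a_i$ is $1$-Lipschitz. Using the first property for $\mu_i<2$ and the second for $\mu_i\ge2$, we obtain

$$Q_i(x+h)\le Q_i(x)+[\Pi_i(x)+(\mu_i-1)a_i(x)]h+\tfrac12\max\{1,\mu_i-1\}\|h\|^2.$$

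Write $p_i=p_i^s$, $a_i=a_i(x_i^s)$, $z=z^s$, and $h_i=z-p_i$. By the choice of $\eta$,

$$L_{s+1}-L_s\le\eta\sum_i\pi_i[p_i+(\mu_i-1)a_i]h_i+\frac\eta2\sum_i\pi_i\|h_i\|^2.$$

Here, $p_ih_i=zh_i-\|h_i\|^2$. Since $0\in V_i$, we also have $a_ip_i\ge0$, so $a_ih_i\le a_iz$. The definition of $z$ means that

$$\sum_i\pi_i[h_i+(\mu_i-1)a_i]=-\lambda b.$$

It follows that $L_{s+1}-L_s\le-\eta\lambda f(z^s)$. Summing and putting $D=\max_i\|x_i^s\|$, we obtain

$$sf(\bar z^s)\le(CR^2-cD^2)/\lambda.$$

The mean $\bar p_i$ of $p_i^0,\dots,p_i^{s-1}$ lies in $V_i$. By (21),

$$\bar z^s-\bar p_i=\frac{\mu_i-1}{\eta s}(x_i^s-x^0).$$

Hence, (3) gives $s\,d(\bar z^s)\le CH(D+R)$. By (2),

$$s\Delta(\bar z^s)\le(CR^2-cD^2)/\lambda+CH(D+R).$$

Maximizing over $D$ and using $2HR\le R^2/\lambda+\lambda H^2$ completes the proof. ∎

## 3. APPLICATION: LIMITS OF ACCELERATION FOR GRADIENT PROJECTION METHODS WITH DECOMPOSITION

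Definition 1 covers more Fejer operators than those of the form (5). The projections of a point $x$ onto the sets $V_i$ are also its projections onto the half-spaces that define the polyhedron

$$P(x)=\{v:\ a_i(x)(v-\Pi_i(x))\le0,\ i=1,\dots,N\}\supset V.$$

Suppose that a rule computes $x'$ from $x,\Pi_1(x),\dots,\Pi_N(x)$ and is Fejer for every consistent system of closed convex sets. Then it must satisfy the Fejer inequality with respect to $P(x)$.

**Lemma 3.** *If $\|x'-v\|\le\|x-v\|$ for all $v\in P(x)$, then $x'$ is a $(2,\dots,2)$-step from $x$.*

**Proof.** The assumption says that $2(x-x')v\le\|x\|^2-\|x'\|^2$ on the nonempty polyhedron $P(x)$. By linear programming duality, $x-x'=2\sum_iw_ia_i(x)$ with $w_i\ge0$. Taking $v$ to be the projection of $x$ onto $V$ gives $\|x-x'\|\le2d(x)$. ∎

For $N\ge3$, Theorems 1 and 2 therefore apply to process (6) with any such rule. Examples are the extrapolated parallel projection of [16] and the projection onto $P(x)$.

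The matching upper bound is supplied by the parallel method of [2] with equal weights, a constant multiplier, and an averaged output. The argument is standard (cf. [5, 6]) and is included for completeness.

**Lemma 4.** *Let problem* (1) *satisfy* (3), *let $s\ge1$, and put $\lambda=R/(2H\sqrt{Ns})$. Define*

$$\hat x^t=x^t-\lambda b,\qquad x^{t+1}=\frac1N\sum_{i=1}^N\Pi_i(\hat x^t).$$

*Then the mean $\bar x$ of $\hat x^0,\dots,\hat x^{s-1}$ belongs to $X_s$, and $\Delta(\bar x)\le2HR\sqrt{N/s}$.*

**Proof.** The inclusion follows from $\rho_i\ge1$. Put $B=NH^2$. The projection inequality, (3), and (2) give

$$\begin{aligned}
\|x^{t+1}-x^*\|^2&\le\|\hat x^t-x^*\|^2-d(\hat x^t)^2/B\\
&\le\|x^t-x^*\|^2-2\lambda(f(\hat x^t)-f_*)-d(\hat x^t)^2/B\\
&\le\|x^t-x^*\|^2-2\lambda\Delta(\hat x^t)+4B\lambda^2.
\end{aligned}$$

Summing and using the convexity of $\Delta$, we obtain $\Delta(\bar x)\le R^2/(2\lambda s)+2B\lambda$, as required. ∎

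Define the best worst-case error in $s$ rounds by

$$\mathcal E(s)=\sup_{\mathcal P_N}\ \inf_{x\in X_s}\Delta(x).$$

**Corollary 1.** *For all $s\ge1$,*

$$cs^{-1/2}\le\mathcal E(s)\le Cs^{-1/2}\quad\text{if }\sum_i1/\rho_i>1,$$

$$cs^{-1}\le\mathcal E(s)\le Cs^{-1}\quad\text{if }\sum_i1/\rho_i\le1.$$

**Proof.** The upper bounds follow from Lemma 4 and Theorem 3. The first lower bound is Theorem 1 with $\kappa=\kappa_0\sqrt s$.

For the second, we use a standard chain construction (cf. [17]). Let $n=s+1$, $x=(v,z)\in\mathbb R^n\times\mathbb R^n$, $x^0=0$, and $f(x)=\sum_jz_j/\sqrt n$. With the constant $v_0=1/\sqrt n$, impose the constraints

$$|v_j-v_{j-1}|\le z_j,\qquad j=1,\dots,n.$$

The constraints with odd $j$ define $V_1$, those with even $j$ define $V_2$, and the other sets equal $E$. The solution is $v_j=1/\sqrt n$, $z=0$, so $R=1$ and $f_*=0$.

Let $\zeta_j=\max\{0,|v_j-v_{j-1}|-z_j\}$. The constraints within one set involve disjoint groups of variables, and each $\zeta_j$ is $\sqrt3$-Lipschitz. Hence,

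$$d(x)\le\|\zeta\|\le\sqrt6\max_id_i(x),$$

and the problem belongs to $\mathcal P_N$.

If both $v$-variables of a group vanish, then, by symmetry, they still vanish after projection. By induction, $v_j=0$ for $j>t$ on $X_t$. Thus, $v_n=0$ on $X_s$, and

$$1/\sqrt n\le\sum_j(z_j+\zeta_j)\le\sqrt n\,(1+\sqrt6)\Delta(x).$$

This gives $\Delta(x)\ge1/(4n)$. ∎

**Corollary 2.** *Let $0<\varepsilon\le1/2$ and $\kappa\ge1$. Let $S$ be the least $s$ such that, for every problem in $\mathcal P_N$ that is sharp with the constant $\kappa$, the set $X_s$ contains a point within $\varepsilon$ of $x^*$. If $\Theta>1$ and $\kappa\ge\kappa_0$, then*

$$c\kappa^2\ln(1/\varepsilon)\le S\le C\kappa^2\ln(1/\varepsilon).$$

*If $\Theta\le1$, then $S\le C\kappa\ln(1/\varepsilon)$.*

**Proof.** The lower bound follows from Theorem 1. By sharpness, the method of Lemma 4 halves the bound on the distance to $x^*$ in at most $C\kappa^2$ rounds. For $\Theta\le1$, the method of Theorem 3 does so in at most $C\kappa$ rounds. It remains to run $\lceil\log_2(1/\varepsilon)\rceil$ such stages, each starting from the output of the preceding one. ∎

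For the unrelaxed sequential and parallel methods of [2], we have $\Theta=N>1$. Theorem 2 then gives a problem with two sets in $\mathbb R^3$ on which no step rule yields linear convergence. The linear behavior reported in [4] therefore cannot be guaranteed for these methods by the Slater condition and uniqueness of the solution.

In the full Fejer range $\rho_i=2$, we have $\Theta=N/2$, so the order $s^{-1}$ is attainable only for $N=2$. For larger $N$, a common relaxation bound must be at least $N$. Moreover, if $\rho_i=1$ for even one set, no finite relaxation bounds for the other sets suffice.

The feasible sets in (8) are unbounded, whereas $V$ is bounded in [2]. Let $K$ be a closed ball of any radius at least $1$ centered at the origin. Since $0\in V$, the projections of a point of $K$ onto $V_i$ and $V$ remain in $K$. Consequently, the lower estimates in Theorems 1 and 2 hold with the same constants for the compact sets $V_i\cap K$, provided that steps are made only from points of $K$.

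The lower bounds do not cover methods that store earlier cuts or use inertial combinations with negative weights. We have also not determined the exact dependence of the constants on $N$, or on $\Theta-1$ as $\Theta$ decreases to $1$.
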